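# AveBoost2 Is Polynomially Stable and Resists Label Noise for Quasi-Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** AveBoost2 [12] is a variant of AdaBoost that averages its distributions over the training examples in order to resist noise. Oza proved that, with $m$ examples, $T$ base models and a stable base learner, its stability parameter is at most $T^{O(T)}/m$. This controls the generalization error for $O(\log m/\log\log m)$ rounds. In this paper, we reduce the bound to $T^{O(1)}/m$ under the same assumptions, with an exponent that is optimal up to a constant factor. We then go beyond this bound on noisy data. If the Bayes error is positive, the generalization error for a Lipschitz loss is at most $m^{-1/2+o(1)}$ after any polynomial number of rounds, and it still tends to zero after $\exp(c\log^2m)$ rounds. No lower bound on the base models' errors and no capacity assumption is needed. A construction with random label noise shows that overfitting can occur after $\exp(C\log^2m)$ rounds, where $C/c$ is an absolute constant.

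## 1 Introduction

AdaBoost [5] builds an ensemble by repeatedly shifting weight toward the examples that its latest base model gets wrong. Mislabeled examples therefore tend to accumulate weight. Oza's AveBoost2 [12] slows this process by keeping a running average of the distributions. Its main theoretical justification is a stability bound, modeled on Kutin and Niyogi's bound for AdaBoost [9]. That bound grows faster than exponentially in the number of rounds and does not involve the noise. Oza left the dependence on the amount of noise as an open problem.

Later work has sharpened the passage from stability to generalization [2, 11]. Even the sharpest version, applied to Oza's bound, covers only $O(\log m/\log\log m)$ rounds, and we know of no better stability bound for AveBoost2. Gao and Zhou [6] analyze AdaBoost under a different notion of stability. Other analyses of boosting [1, 8, 13] restrict the VC dimension or Rademacher complexity of the base models. A stable base learner need not satisfy such a restriction.

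We first determine the order of AveBoost2's stability exponent. We then determine, up to an absolute constant in the exponent, how many rounds it can safely run on noisy data. For this second result we treat the voting weights as free parameters. Every fixed sequence of weights gives a stable algorithm, and all sequences with a given sum are approximated by a small family of them. Generalization therefore depends only on the sum of the weights. Noise forces this sum to be $O(\sqrt{\log T})$.

Several ingredients have precedents. Hardt, Recht and Singer [7] showed that steps of order $1/t$ make stochastic gradient descent polynomially stable. Zhang and Yu [13] control boosting through the sum of its steps, and Bartlett and Traskin [1] bound that sum using the positivity of the optimal exponential loss. Foster et al. [4] study stable data-dependent families of models in general. We also use Dudley's chaining method [3].

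Sections 2 and 3 describe AdaBoost and AveBoost2. Section 4 states our results and compares them with the earlier bounds. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2 AdaBoost

Let $\mathcal Z=\mathcal X\times\{0,1\}$. We identify a training set $S\in\mathcal Z^m$ with its empirical distribution and write $E_p$ for expectation under $p$. Given a finitely supported distribution $p$, the base learner returns a model $f_p:\mathcal X\to[0,1]$, whose loss is $\ell_p(x,y)=|f_p(x)-y|$. All maps are assumed measurable, and logarithms are natural. For a function $G$ on $\mathcal Z$, define the reweighted distribution
$$p^G=p\,e^G/E_pe^G .$$

Start from $G_0=0$. In round $t=1,\dots,T$, compute
$$d_t=S^{G_{t-1}},\qquad \ell_t=\ell_{d_t},\qquad \epsilon_t=E_{d_t}\ell_t,\qquad G_t=G_{t-1}+\alpha_t\left(\ell_t-\tfrac12\right).\tag{1}$$
AdaBoost [5] uses the voting weight $\alpha_t=\log((1-\epsilon_t)/\epsilon_t)$. The final classifier $h_{fin}$ predicts 1 when $\sum_t\alpha_t(f_{d_t}(x)-\frac12)>0$. Thus $-G_T(z)$ is the unnormalized margin of the example $z$. We write $\tau_t=\alpha_1+\dots+\alpha_t$.

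## 3 AveBoost2 algorithm

AveBoost2 is procedure (1) with $\alpha_t=A_t(\epsilon_t)$, where for $0<\epsilon\le\frac12$
$$A_t(\epsilon)=\log\frac{w^+}{w^-},\qquad w^+=t+\frac1{2\epsilon},\qquad w^-=t+\frac1{2(1-\epsilon)}.\tag{2}$$
This is the weight $\log(1/(\beta_t\gamma_t))$ of [12], and $A_0$ is AdaBoost's weight. We put $A_t(0)=\infty$. We also put $A_t(\epsilon)=0$ for $\epsilon\ge\frac12$. This implements the stopping rule, because nothing changes after such a round.

For models with values in $\{0,1\}$, the update equals the running average $d_{t+1}=(td_t+c_t)/(t+1)$, where $c_t$ is AdaBoost's update of $d_t$. The stability framework needs values in $[0,1]$, since an $L_1$-stable learner with binary outputs is constant [6]. For such models we use (1) and (2), following Oza's description of the algorithm as AdaBoost with a modified coefficient. Theorem 2(a) also holds if the running average is taken literally.

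## 4 Theory

We begin with two definitions and the generalization theorem that we use.

**Definition 1 (Definition 2.11 from [9]).** *The base learner has $L_1$-stability $\lambda$ if $\|\ell_p-\ell_q\|_\infty\le\lambda\|p-q\|_1$ for all finitely supported $p,q$.*

This is assumed throughout. Two training sets are *neighbors* if one results from the other by replacing one example. Primes denote quantities computed from the second set.

**Definition 2 (after Definition 2.14 from [9]).** *The ensemble is $(\beta,\delta)$-stable if $\|G_T-G_T'\|_\infty\le\beta$ with probability at least $1-\delta$, when $S\sim D^m$ and one example is replaced by a fresh draw from $D$.*

Write $\operatorname{gap}(g)=|E_Dg-E_Sg|$ for the generalization error of a loss $g$.

**Theorem 1 (Corollary 8 from [2]).** *Suppose $\|g_S\|_\infty\le M$ for all $S$, and $\|g_S-g_{S'}\|_\infty\le\beta$ for all neighbors. For $m\ge2$ and $\Lambda\ge1$, with probability at least $1-e^{-\Lambda}$ over $S\sim D^m$,*
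$$\operatorname{gap}(g_S)\le C\left(\beta\Lambda\log m+M\sqrt{\Lambda/m}\right),$$
*where $C$ is an absolute constant.*

Our first result replaces Theorem 3 of [12].

**Theorem 2.** *Let $0<\epsilon_*<\frac12$ and $\kappa=2(\lambda+1)/\epsilon_*$. Run AveBoost2 on two neighbors, with any $m$ and $T$.*

*(a) If every $\epsilon_t$ is at least $\epsilon_*$ in both runs, then*
$$\|G_T-G_T'\|_\infty\le\beta:=\frac2m\sum_{t=1}^T\kappa\prod_{s=2}^t\left(1+\frac\kappa s\right)\le\frac{2\kappa\,T^{\kappa+1}}m .$$

*(b) If instead every base model has unweighted training error at least $\epsilon_*$ in both runs, then $\|G_T-G_T'\|_\infty\le\beta:=2(T+1)^{4\kappa+1}/m$.*

*In either case, if the condition holds with probability at least $1-\delta$ for a single run, then AveBoost2 is $(\beta,2\delta)$-stable.*

Condition (a) is the one stated in [12], where the bound is
$$\frac2m\sum_{t=1}^T2^{3t-2}\left(\frac{(\lambda+1)t}{\epsilon_*}\right)^t=\frac2m\sum_{t=1}^T\frac{(4\kappa t)^t}4 .$$
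Our $t$-th summand is at most $\min(\kappa^t,\kappa t^\kappa)$. It is therefore never larger than Oza's, and it is polynomial in $t$. When the condition holds surely, we also get $\delta=0$. The proof shows in addition that the normalized vote $\sum_t\alpha_tf_{d_t}/\tau_T$ changes by at most $\beta/\tau_T$.

The degree of the polynomial has the right order.

**Theorem 3.** *Let $\lambda\ge0$, $0<\epsilon_*<\frac12$, and*
$$\nu=\max(\lambda,1-\epsilon_*)\,\frac{1-2\epsilon_*}{2\epsilon_*(1-\epsilon_*)}.$$
*There is $c>0$ such that, for each $T$, some distribution and base learner have the following properties. Conditions (a) and (b) hold surely. For any sequence $\delta_m\to0$, AveBoost2 is not $(cT^\nu/m,\delta_m)$-stable for large $m$.*

For $\epsilon_*\le\frac14$ we have $\nu\ge\kappa/14$, so the optimal exponent is $\Theta((\lambda+1)/\epsilon_*)$.

To reach larger $T$, we consider all choices of voting weights at once. A *schedule* is a finite sequence $a=(a_1,\dots,a_n)$ of nonnegative numbers, and its *total* is their sum. Let $G_{S,a}$ be the output of (1) with $\alpha_t=a_t$.

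**Theorem 4.** *Let $\lambda,\Lambda\ge1$, $\tau>0$ and $m\ge2$, and let $\phi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. With probability at least $1-e^{-\Lambda}$, every schedule $a$ of total at most $\tau$ satisfies*
$$\operatorname{gap}(\phi\circ G_{S,a})\le CL\lambda\tau e^{\lambda\tau}\log m\,\sqrt{\Lambda/m},$$
*where $C$ is an absolute constant.*

In particular, the schedule may have any length and may depend on $S$ in any way. We measure noise by
$$\rho(D)=E\left[2\sqrt{P(y=0\mid x)\,P(y=1\mid x)}\right].$$
This is positive exactly when the Bayes error is positive. Flipping each label independently with probability $\eta$ ensures $\rho(D)\ge2\sqrt{\eta(1-\eta)}$. We can now state our main generalization bound.

**Theorem 5.** *Fix $\lambda\ge1$ and $K>0$. There is $C=C(\lambda,K)$ such that the following holds for all $m\ge C$. Suppose that $\rho(D)\ge e^{-K}$, that $\phi$ is $L$-Lipschitz, and that*
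$$\log T\le\frac{\log^2m}{17\lambda^2K}.$$
*Then, with probability at least $1-2/m$, AveBoost2's first $T$ weights are finite and*
$$\max_{t\le T}\operatorname{gap}(\phi\circ G_t)\le CL\,\frac{(\log m)^{5/2}}{\sqrt m}\exp\left(2\lambda\sqrt{K\log T}\right).$$

There is no $\epsilon_*$ in this theorem. The bound tends to zero over the whole range, because $2/\sqrt{17}<\frac12$. It is $Lm^{-1/2+o(1)}$ whenever $T$ is polynomial in $m$.

For classification error, take $\phi(g)$ to be $1+g/\theta$ clipped to $[0,1]$. The test error of $h_{fin}$ is then at most the fraction of training examples with margin below $\theta$, plus the bound above with $L=1/\theta$.

The range of $\log T$ is optimal up to an absolute constant, including its dependence on $\lambda$ and on the noise.

**Theorem 6.** *Fix $\lambda\ge1$ and $0<\eta<\frac12$, and define $K$ by $e^{-K}=2\sqrt{\eta(1-\eta)}$. There is $\theta>0$ and, for each large $m$, a distribution with label noise $\eta$ and a base learner with $L_1$-stability $\lambda$ such that the following holds with probability $1-o(1)$. For every $T$ with*
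$$\log T\ge\frac{301\log^2m}{\lambda^2K},$$
*all but $o(m)$ training examples have margin at least $\theta$, while $h_{fin}$ has test error at least $1-\eta-o(1)$.*

## 5 Proofs

We will use two facts about (2). First, $\epsilon w^++(1-\epsilon)w^-=t+1$, so for $\alpha=A_t(\epsilon)$,
$$1-\epsilon+\epsilon e^\alpha=(t+1)/w^-.\tag{3}$$
Second, on $(0,\frac12)$ we have $-A_t'(\epsilon)=F(\epsilon)+F(1-\epsilon)$, where $F(x)=1/(x(2tx+1))$ is convex. Hence
$$\frac4{t+1}\le-A_t'(\epsilon)\le\frac1{\epsilon(1-\epsilon)(2t\epsilon+1)}.\tag{4}$$

**Lemma 1.** *(i) $\|p^G-p^H\|_1\le\|G-H\|_\infty$.*

*(ii) If the range of $G$ lies in an interval of length $\alpha$, then $\|p^G-q^G\|_1\le e^\alpha\|p-q\|_1$.*

*Proof.* (i) Let $U=H-G$ and $p_s=p^{G+sU}$. The derivative of $p_s$ is $p_s\cdot(U-E_{p_s}U)$. Its norm $E_{p_s}|U-E_{p_s}U|$ is at most the standard deviation of $U$, and so at most $\|U\|_\infty$.

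(ii) We may assume $1\le e^G\le e^\alpha$ and $E_pe^G\ge E_qe^G$. Then $p^G-q^G\le e^G(p-q)/E_pe^G\le e^\alpha(p-q)_+$ pointwise. Sum the positive parts. ∎

**Lemma 2.** *Let $t\ge0$ and $\Delta=\|d-d'\|_1$, and write $\ell=\ell_d$, $\ell'=\ell_{d'}$. Suppose $0<\epsilon=E_d\ell\le\epsilon'=E_{d'}\ell'$. With $\alpha=A_t(\epsilon)$ and $\alpha'=A_t(\epsilon')$,*
$$\alpha-\alpha'+\lambda\alpha'\Delta\le\frac{2(\lambda+1)}\epsilon\Delta,\qquad 
\left\|d^{\alpha\ell}-(d')^{\alpha'\ell'}\right\|_1\le\left(1+\frac{2(\lambda+1)}{(t+1)\epsilon}\right)\Delta .$$

*Proof.* We may assume $\epsilon<\frac12$, since otherwise both weights vanish. Put $Q=(\lambda+1)\Delta/(\epsilon(1-\epsilon))$. We have $\epsilon'-\epsilon\le(\lambda+1)\Delta$, and the upper bound in (4) is decreasing. Also $e^\alpha-1=(w^+-w^-)/w^-$ and $w^-\ge(t+1)/2$. Therefore
$$0\le\alpha-\alpha'\le\frac Q{2t\epsilon+1},\qquad(\lambda+1)(e^\alpha-1)\Delta\le\frac{(1-2\epsilon)Q}{t+1}.\tag{5}$$
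Since $\alpha'\le e^\alpha-1$ and $(2-2\epsilon)Q=2(\lambda+1)\Delta/\epsilon$, the first claim follows.

For the second, we change $\alpha$, $\ell$ and $d$ in turn. For $0\le s\le\alpha$ we have $E_d[\ell e^{s\ell}]\le\epsilon e^\alpha$ and $E_d[(1-\ell)e^{s\ell}]\ge1-\epsilon$. By (3), the mean of $\ell$ under $d^{s\ell}$ is at most
$$\frac{\epsilon e^\alpha}{1-\epsilon+\epsilon e^\alpha}=\frac{2t\epsilon+1}{2(t+1)}.$$
The mean absolute deviation of a nonnegative variable is at most twice its mean. The derivative formula in Lemma 1, with (5), thus gives $\|d^{\alpha\ell}-d^{\alpha'\ell}\|_1\le Q/(t+1)$. By Lemma 1, changing $\ell$ to $\ell'$ costs at most $\alpha\lambda\Delta$, and changing $d$ to $d'$ costs at most $e^\alpha\Delta$. By (5), the three costs sum to at most $\Delta+(2-2\epsilon)Q/(t+1)$. ∎

**Proof of Theorem 2.** Put $\Delta_t=\|d_t-d_t'\|_1$ and $\kappa_t=2(\lambda+1)/((t+1)\min(\epsilon_t,\epsilon_t'))$. Under either condition, all errors are positive. We have $\Delta_1\le2/m$, and Lemma 2 gives $\Delta_{t+1}\le(1+\kappa_t)\Delta_t$ and
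$$\|G_T-G_T'\|_\infty+\tfrac12|\tau_T-\tau_T'|\le\sum_t\left(|\alpha_t-\alpha_t'|+\lambda\min(\alpha_t,\alpha_t')\Delta_t\right)\le\sum_t(t+1)\kappa_t\Delta_t.\tag{6}$$
The left side divided by $\tau_T$ also bounds the change in the normalized vote.

Under (a), $\kappa_t\le\kappa/(t+1)$. The result follows from (6) and $\sum_{s=2}^t1/s\le\log t$. For the literal running average, Lemma 2 with $t=0$ gives $\|c_t-c_t'\|_1\le(1+\kappa)\Delta_t$. This yields the same recursion $\Delta_{t+1}\le(1+\kappa/(t+1))\Delta_t$.

Under (b), convexity and (3) give $E_{d_t}e^{\alpha_t\ell_t}\le(t+1)/(t+\frac12)\le\sqrt{(t+1)/t}$. By Jensen's inequality,
$$e^{\epsilon_*\tau_T}\le E_S\,e^{\sum_t\alpha_t\ell_t}=\prod_tE_{d_t}e^{\alpha_t\ell_t}\le\sqrt{T+1}.$$
By (2), $1+1/(2t\epsilon_t)\le e^{\alpha_t}(t+1)/t$. Hence in each run
$$\prod_t\left(1+\frac1{2t\epsilon_t}\right)\le(T+1)^{1+1/(2\epsilon_*)}\le(T+1)^{1/\epsilon_*}.$$
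Bernoulli's inequality gives $1+\kappa_t\le[(1+\frac1{2t\epsilon_t})(1+\frac1{2t\epsilon_t'})]^{4(\lambda+1)}$, so $\prod_t(1+\kappa_t)\le(T+1)^{4\kappa}$. Finally, $\sum_t\kappa_t\Delta_t\le\frac2m\prod_t(1+\kappa_t)$ by telescoping. Substitute this into (6). ∎

**Proof of Theorem 3.** Write $\epsilon=\epsilon_*$ and $\sigma=(1-2\epsilon)/(2\epsilon(1-\epsilon))$, so that $A_t(\epsilon)=\sigma/t+O(t^{-2})$. Take two examples $z_1,z_2$ with label 0 and probabilities $1-q$ and $q$, where $0<q<1$. Then $G_T$ is a function of the empirical frequency $\hat q$ of $z_2$. A replacement changes $\hat q$ by $1/m$ with probability $2q(1-q)$, and $\hat q\to q$ in probability. It therefore suffices to make this function continuously differentiable near $q$, with derivative of size $\Omega(T^\nu)$.

If $\lambda\ge1-\epsilon$, take $q=\frac12$. Let $v(p)$ be $\lambda(p(z_1)-p(z_2))$ clipped to $[-\epsilon,\epsilon]$, and set $\ell_p(z_1)=\epsilon+v(p)$ and $\ell_p(z_2)=\epsilon-v(p)$. The quantity $\xi_t=\frac12\log(d_t(z_1)/d_t(z_2))$ satisfies $\xi_{t+1}=\xi_t+\alpha_tv(d_t)$. The sign of $d_t(z_1)-d_t(z_2)$ therefore never changes, and both (a) and (b) hold. Near $\xi_1=0$ we have $v(d_t)=\lambda\tanh\xi_t$. Thus $G_T(z_1)-G_T(z_2)=2(\xi_{T+1}-\xi_1)$ has derivative
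$$2\prod_{t=1}^T(1+\lambda A_t(\epsilon))-2=\Omega(T^{\lambda\sigma})\tag{7}$$
with respect to $\xi_1$ at zero, where $d\xi_1/d\hat q=-2$.

Otherwise, take the constant learner with $\ell(z_1)=\epsilon$ and $\ell(z_2)=1$, which satisfies both conditions. Here $G_T(z_2)=\tau_T/2$ and $\epsilon_t=\epsilon+(1-\epsilon)d_t(z_2)$. At $\hat q=0$, (4) gives
$$-\frac{d\tau_T}{d\hat q}=(1-\epsilon)\sum_{t=1}^T|A_t'(\epsilon)|\exp\Big((1-\epsilon)\sum_{s<t}A_s(\epsilon)\Big)=\Omega(T^{(1-\epsilon)\sigma}).$$
By continuity, a sufficiently small $q>0$ works. ∎

For AdaBoost, $A_0$ replaces $A_t$ in (7), and the product is exponential in $T$ for every $\lambda>0$. The stability advantage of AveBoost2, which [12] inferred by comparing upper bounds, is therefore a true separation.

**Lemma 3.** *Let $\lambda\ge1$, and let the schedule $a$ have partial sums $\tau_t\le\tau$.*

*(i) For neighbors $S,S'$, $\|G_{S,a}-G_{S',a}\|_\infty\le2\lambda\tau e^{\lambda\tau}/m$.*

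*(ii) Let $\tilde a$, the $h$-rounding of $a$, be the schedule with partial sums $h\lfloor\tau_t/h\rfloor$. Then $\|G_{S,a}-G_{S,\tilde a}\|_\infty\le he^{\lambda\tau}$.*

*Proof.* Put $V_S(G)=\ell_{S^G}-\frac12$, so that $G_t=G_{t-1}+a_tV_S(G_{t-1})$. In the supremum norm, $V_S$ is bounded by $\frac12$ and, by Lemma 1(i), is $\lambda$-Lipschitz. In each part, let $e_t$ be the distance between the two runs after $t$ steps.

(i) Lemma 1(ii) gives $e_t\le(1+\lambda a_t)e_{t-1}+2\lambda a_te^{\tau_{t-1}}/m$. Hence
$$e_n\le\frac{2\lambda}m\sum_ta_te^{\tau_{t-1}+\lambda(\tau_n-\tau_t)}\le\frac{2\lambda\tau e^{\lambda\tau}}m .$$

(ii) Let $\tilde G_t$ be the rounded run. Put $v_t=V_S(\tilde G_{t-1})$ and $r_t=\tau_t-h\lfloor\tau_t/h\rfloor\in[0,h)$. Since $a_s-\tilde a_s=r_s-r_{s-1}$, summation by parts gives
$$G_t-\tilde G_t=\sum_{s\le t}a_s\left(V_S(G_{s-1})-v_s\right)+r_tv_t-\sum_{s<t}r_s(v_{s+1}-v_s).$$
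Now $\|v_{s+1}-v_s\|_\infty\le\lambda\tilde a_s/2$ and $\sum_{s<t}\tilde a_s\le\tau_t$. Therefore
$$e_t+\tfrac h2\le h+\lambda\sum_{s\le t}a_s\left(e_{s-1}+\tfrac h2\right).$$
By induction, $e_t+h/2\le h\prod_{s\le t}(1+\lambda a_s)\le he^{\lambda\tau}$. ∎

**Proof of Theorem 4.** Let $J=\lceil\log_2\sqrt m\rceil$ and $h_j=2^{-j}\tau$ for $-1\le j\le J$. Zero entries of a schedule have no effect, so we delete them. Let $\mathcal A_j$ consist of the schedules of total at most $\tau$ whose entries are multiples of $h_j$. Each is determined by its set of partial sums, so $|\mathcal A_j|\le2^{2^j}$ for $j\ge0$. The only member of $\mathcal A_{-1}$ is the empty schedule, whose gap is zero.

For $j\ge0$ and $a\in\mathcal A_j$, let $\tilde a\in\mathcal A_{j-1}$ be the $h_{j-1}$-rounding of $a$. By Lemma 3, the function $g_S=\phi\circ G_{S,a}-\phi\circ G_{S,\tilde a}$ satisfies the hypotheses of Theorem 1 with
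$$M=2Lh_je^{\lambda\tau},\qquad\beta=4L\lambda\tau e^{\lambda\tau}/m .$$
Apply that theorem with $\Lambda_j=\Lambda+2^{j+1}$. The total failure probability over all $j$ and $a$ is at most $e^{-\Lambda}\sum_{j\ge0}(2/e^2)^{2^j}<e^{-\Lambda}$.

Now round an arbitrary schedule successively at scales $h_J,\dots,h_{-1}$. The first rounding changes the gap by at most $2Lh_Je^{\lambda\tau}$. Adding the bounds for the other roundings, the gap is at most an absolute constant times $L\lambda\tau e^{\lambda\tau}$ times
$$2^{-J}+\sum_{j=0}^J\left(\frac{\Lambda_j\log m}m+2^{-j}\sqrt{\frac{\Lambda_j}m}\right)=O(\omega+\omega^2),\qquad\text{where }\omega=\log m\,\sqrt{\Lambda/m}.$$
This proves the theorem when $\omega\le1$. When $\omega>1$, it is enough that the gap is at most $L\tau$, which holds because $\|G_{S,a}\|_\infty\le\tau/2$. ∎

The next lemma shows that AveBoost2 cannot assign a large weight late in the run without substantially reducing the exponential loss.

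**Lemma 4.** *Let $t\ge1$, let $\ell$ take values in $[0,1]$, and let $\alpha$ be finite with $0\le\alpha\le A_t(E_d\ell)$. Then $k=-\log E_de^{\alpha(\ell-1/2)}$ is nonnegative, and*
$$\alpha\le2k+2\sqrt{k/(t-\tfrac12)}.$$

*Proof.* Assume $\alpha>0$, and choose $\epsilon\in[E_d\ell,\frac12)$ with $A_t(\epsilon)=\alpha$. By convexity and (3),
$$e^{-k}\le e^{-\alpha/2}\,\frac{t+1}{w^-}=\frac{t+1}{\sqrt{w^+w^-}}=:e^{-\bar k}.$$
Write $w^-=t+1-\xi$ with $0<\xi<\frac12$. Then $w^+=t+1+\xi/(1-2\xi)$, and
$$2\bar k\ge1-e^{-2\bar k}=\frac{(2t+1)\xi^2}{(t+1)^2(1-2\xi)+(2t+1)\xi^2}\ge\frac{(2t+1)\xi^2}{(t+1)^2}.$$
Using $(t+1)^2(t-\frac12)\le(t+\frac12)^3$, we obtain
$$\frac\alpha2=\bar k+\log\frac{t+1}{w^-}\le\bar k+\frac\xi{t+1/2}\le\bar k+\sqrt{\frac{\bar k}{t-1/2}}.$$
Since $0\le\bar k\le k$, the lemma follows. ∎

**Proof of Theorem 5.** Put $\tau=2\sqrt{K\log T}+C_1$, with $C_1=C_1(K)$ chosen below. Then $\tau=O(\log m)$ and $e^{\lambda\tau}=O(m^{2/\sqrt{17}})$.

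Let $\phi_0(g)$ be $e^g$ clipped to $[1/\log m,\log m]$. This function is $(\log m)$-Lipschitz and satisfies $\phi_0(-g)=1/\phi_0(g)$. Apply Theorem 4 with $\Lambda=\log m$ to both $\phi$ and $\phi_0$. Both conclusions hold with probability at least $1-2/m$. It remains to show that $\tau_T\le\tau$ on this event, since the conclusion for $\phi$ is then the claimed bound.

Let $G=G_{S,a}$ for any schedule of total at most $\tau$. Since $G(x,1)=-G(x,0)$, the arithmetic–geometric mean inequality at each $x$ gives $E_D\phi_0(G)\ge\rho(D)$. For large $m$, the gap for $\phi_0$ is at most $1/\log m$. Since $e^g\ge\phi_0(g)-1/\log m$,
$$E_Se^G\ge e^{-K}-\frac2{\log m}=:e^{-K'},\qquad K'=K+O(1/\log m).\tag{8}$$

Suppose that the sum of AveBoost2's weights first exceeds $\tau$ in round $n\le T$, possibly through an infinite weight. Shorten $\alpha_n$ so that the total is exactly $\tau$, and call the resulting schedule $a$. Lemma 4 applies to each of its steps, with $k_t=-\log E_{d_t}e^{a_t(\ell_t-1/2)}$. The product of the $e^{-k_t}$ equals $E_Se^{G_{S,a}}$, so (8) gives $\sum_tk_t\le K'$. By the Cauchy–Schwarz inequality and $\sum_{t\le T}1/(t-\frac12)\le2+\log T$,
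$$\tau\le2K'+2\sqrt{K'(2+\log T)}\le2\sqrt{K\log T}+C_2(K).$$
The last step uses $\sqrt{\log T}\le\log m/\sqrt K$. Choosing $C_1>C_2$ gives a contradiction. ∎

**Proof of Theorem 6.** Our base learner writes a faint code for the training set into the example weights, and amplifies it until stability no longer prevents memorization. Meanwhile, a small bias toward the correct label keeps the voting weights large enough. Constants in asymptotic notation may depend on $\lambda$ and $\eta$, and $m$ is large.

*Step 1: the distribution and the code.* Let $x$ be uniform on a set of $n=\lceil m\log m\rceil$ inputs. Let $y=1$ with probability $\eta$, independently of $x$. This is the constant target 0 with label noise $\eta$. Put
$$B=\tfrac12\log\frac{1-\eta}\eta,\qquad\zeta=(\log m)^{-1/4},\qquad N=\lceil(1-\eta)m/5\rceil .$$
By concavity, $K=\log\cosh B=\int_0^B\tanh s\,ds\le B\tanh(B/2)$.

Regard training sets as multisets, and let $m_y$ count the examples with label $y$. An example is *single* if its input occurs only once. Call $S$ *typical* if $|m_1-\eta m|\le\zeta m$ and at most $\zeta m$ examples are not single. The expected number of examples that are not single is at most $m/\log m$. By Markov's and Hoeffding's inequalities, $S$ is typical with probability $1-o(1)$.

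Two typical sets are *close* if they differ by at most $k=\lfloor2\zeta m\rfloor$ replacements. Each is close to at most
$$\binom mk\binom{2n+k}k=e^{O(\zeta m\log\log m)}=e^{o(m)}$$
others. Let $C_S$ be the set of inputs of single examples with label 0. Close sets have $|C_S\cap C_{S'}|=(1-\eta+o(1))m$, and they share $\Omega(m)$ single examples with label 1.

We choose a subset $W_S\subseteq C_S$ for each typical $S$ so that:

- $|W_S|$ is within $\zeta m$ of $|C_S|/2$;
- for close $S\ne S'$, the sets $W_S$ and $W_{S'}$ divide $C_S\cap C_{S'}$ into four parts of size at least $N$ each.

This can be done one set at a time, as in the Gilbert–Varshamov construction of codes. A uniformly random $W_S$ has the first property with probability $1-o(1)$. For each close $S'$ already treated, each of the four parts has expected size $(1-\eta+o(1))m/4$. Hoeffding's inequality bounds the probability of failure for $S'$ by $e^{-\Omega(m)}$, so a union bound leaves a valid choice.

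Define $\psi_S(x)=-1$ if $x\in W_S$, $\psi_S(x)=1$ if $(x,0)\notin S$, and $\psi_S(x)=0$ otherwise. Note that $(1-2y)\psi_S(x)\le0$ for all $(x,y)\in S$.

*Step 2: the base learner.* A *state* is a triple $(S,u,R)$ with $S$ typical, $0\le u\le B/2$ and $0\le R\le B+2$. Its distribution is
$$d=S^G,\qquad G(x,y)=(1-2y)(-u+R\psi_S(x)).\tag{9}$$
On this distribution the learner returns
$$f=\tfrac12+\chi(R)\left(-b+r(R)\psi_S\right).$$
Here $b=\lambda B/(60\log m)$, $\chi(R)=\min(1,B+2-R)$, and $r(R)$ is $\lambda(1-e^{-R})/20$ clipped to $[\zeta/m,\zeta^2]$. In particular, $\|f-\frac12\|_\infty\le2\zeta^2$.

We claim that any two states satisfy
$$\|f-f'\|_\infty\le\lambda\Delta,\qquad\text{where }\Delta=\|d-d'\|_1.\tag{10}$$
This makes the learner well defined on the distributions (9). McShane's formula [10], $f_p(x)=\inf\{f(x)+\lambda\|p-d\|_1\}$ with the infimum over all states, then extends it to every $p$. Clipping to $[0,1]$ gives a learner with $L_1$-stability $\lambda$.

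In a state, every example has weight $\Theta(1/m)$. The examples with inputs in $C_S\setminus W_S$ have a common weight $\mu$. Since $\eta e^B<1-\eta$,
$$\mu\ge\frac1{m_0+m_1e^{2u}}\ge\frac1{2(1-\eta)m}.$$
Suppose that a pair of examples has weights $(e^{-R}\mu,\mu)$ under $d$ and $(q\mu',\mu')$ under $d'$, with $0\le q\le1$. Its contribution to $\Delta$ is $|e^{-R}\mu-q\mu'|+|\mu-\mu'|\ge\mu|e^{-R}-q|$. Thus $N$ disjoint pairs of this kind give
$$\Delta\ge|e^{-R}-q|/10.\tag{11}$$
We now prove (10) in three cases.

*Case 1: $S=S'$.* Pair inputs in $W_S$ with inputs in $C_S\setminus W_S$. Then (11) holds with $q=e^{-R'}$. Hence $|r(R)-r(R')|\le\lambda\Delta/2$ and $|\chi(R)-\chi(R')|\le|R-R'|=O(\Delta)$. So $\|f-f'\|_\infty\le\lambda\Delta/2+O(\zeta^2\Delta)\le\lambda\Delta$.

*Case 2: $S$ and $S'$ are not close.* At least $\zeta m$ single examples of $S$ are absent from $S'$. So $\Delta=\Omega(\zeta)$, whereas $\|f-f'\|_\infty\le4\zeta^2$.

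*Case 3: $S\ne S'$ are close.* Within $C_S\cap C_{S'}$, pair inputs in $W_S\setminus W_{S'}$ with inputs in neither set. By (11) with $q=1$, and by symmetry,
$$\Delta\ge\left(1-e^{-\max(R,R')}\right)/10.$$
If $\max(R,R')\ge1$, then $\Delta=\Omega(1)$ and we are done. Otherwise $\chi(R)=\chi(R')=1$, $R+R'=O(\Delta)$, and
$$\|f-f'\|_\infty\le r(R)+r(R')\le\max(2\zeta/m,\lambda\Delta).$$
It suffices to show that $\Delta=\Omega(1/m)$.

Let $\Delta_0$ be the distance between the distributions of $(S,u,0)$ and $(S',u',0)$. Lemma 1(i) gives $\Delta_0\le\Delta+R+R'=O(\Delta)$. In these two distributions, each copy of an example with label $y$ has a weight $\pi_y$ or $\pi_y'$, respectively, that depends only on $y$. The shared single examples give $m|\pi_y-\pi_y'|=O(\Delta_0)$ for both labels. Some example $(x,y)$ has multiplicities $j\ne j'$ in $S$ and $S'$, so
$$\Delta_0\ge|j\pi_y-j'\pi_y'|\ge\pi_y-m|\pi_y-\pi_y'|.$$
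Hence $\pi_y=O(\Delta_0)=O(\Delta)$. Since $\pi_y=\Theta(1/m)$, this proves (10).

*Step 3: the run.* On a typical $S$, AveBoost2 starts in the state $(S,0,0)$. From a state $(S,u,R)$, a round with weight $\alpha$ produces a function $G$ of the form (9), with
$$u\leftarrow u+\alpha\chi(R)b,\qquad R\leftarrow R+\alpha\chi(R)r(R).$$
The weighted error is at least $\frac12-2\zeta^2$ and $A_t\le A_0$, so $\alpha=O(\zeta^2)$. Consequently $R$ stays below $B+2$. Since $r$ is nondecreasing and $\lambda$-Lipschitz, it grows by a factor between 1 and $1+\lambda\alpha$ in each round. Comparing a sum with an integral, we get, uniformly in $t$,
$$u_t=b\sum_{s\le t}\frac{R_s-R_{s-1}}{r(R_{s-1})}=(1+o(1))\,b\int_0^{R_t}\frac{ds}{r(s)}.$$

For any upper limit in $[1,B+2]$, this integral is $(20/\lambda+o(1))\log m$. Indeed, the two clipped ranges contribute $O(1)$ and $O(\zeta^{-2})$. The range between them runs from $\Theta(\zeta/m)$ to $\Theta(\zeta^2)$, and there $r(s)=(1+o(1))\lambda s/20$. Thus $u_t\le B/3+o(1)<B/2$, which shows by induction that the run never leaves the set of states. Moreover, $u_t=B/3+o(1)$ once $R_t\ge1$.

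We next bound the voting weights from below. In (9), the factor $e^{-R}$ applies to a fraction $1-o(1)$ of the examples with label 1, and to a fraction $\frac12+o(1)$ of those with label 0. The ratio of the total weight of label 1 to that of label 0 is therefore at most $e^{2u}m_1/m_0$. During the run, this is at most $e^{-B}$. Since $(1-2y)\psi_S\le0$ on $S$, every round with $\chi=1$ has
$$\tfrac12-\epsilon_t\ge b\,E_{d_t}(1-2y)\ge b\tanh(B/2).$$
By (4), such a round has $\alpha_t\ge4b\tanh(B/2)/(t+1)$.

If $R_T\le B+1$, then $\chi=1$ in all $T$ rounds, and so
$$B/3+o(1)\ge u_T\ge4b^2\tanh(B/2)(\log T-1).$$
Substituting $b$ and using $K\le B\tanh(B/2)$ gives $\log T\le(300+o(1))\log^2m/(\lambda^2K)$. For every $T$ in the theorem, we therefore have $R_T>B+1$ and $B/4\le u_T\le B/2$.

The vote $-u_T+R_T\psi_S(x)$ is now at most $-B/4$ if $(x,0)\in S$, and greater than $B/4$ otherwise. Every single example thus has margin at least $\theta=B/4$. On the other hand, $h_{fin}$ predicts 1 on every unseen input, so its test error is at least $(1-\eta)(1-m/n)$. ∎

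## 6 Conclusions

Under the assumptions of [12], the stability parameter of AveBoost2 grows polynomially in the number of rounds, whereas that of AdaBoost can grow exponentially. For $\epsilon_*\le\frac14$ the optimal exponent is $\Theta((\lambda+1)/\epsilon_*)$. With label noise $\eta$ and $\lambda\ge1$, the number of rounds for which AveBoost2 is guaranteed to generalize is
$$\exp\left(\Theta\left(\frac{\log^2m}{\lambda^2\log\frac1{4\eta(1-\eta)}}\right)\right).$$

These are worst-case results for two classes, and the base learner of Theorem 6 is designed to overfit. The exact constants in both exponents remain open, as does the extension to more than two classes.

## References

1. P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.
2. O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020. arXiv:1910.07833.
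3. R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.
4. D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *Advances in Neural Information Processing Systems*, 2019.
5. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.
6. W. Gao and Z.-H. Zhou. Approximation stability and boosting. In *Algorithmic Learning Theory*, 2010.
7. M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.
8. M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
9. S. Kutin and P. Niyogi. The interaction of stability and weakness in AdaBoost. Technical Report TR-2001-30, University of Chicago, 2001.
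10. E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
11. T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
12. N. C. Oza. AveBoost2: Boosting for noisy data. In *Fifth International Workshop on Multiple Classifier Systems*. Springer, 2004.
13. T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 33:1538–1579, 2005.
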